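# Semidefinite Programs: Smoothing Functions, Scaling, and Interior-Point Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Nagel described the central path of a semidefinite program by the zeros of the smoothed minimum function and of the smoothed Fischer-Burmeister function. The path is invariant under congruence scalings, but these functions are not. For positive semidefinite $X,S$ and every unitarily invariant norm, we prove that the supremum of the norm of the smoothed minimum function over all scalings is twice the proximity measure $\|(X^{1/2}SX^{1/2})^{1/2}-\tau I\|$. For definite $X,S$, it is attained at the Nesterov-Todd scaling. The scaling-invariant part of a smoothing neighbourhood is therefore exactly an interior-point neighbourhood. For the Fischer-Burmeister function, this holds up to absolute constants. For both functions, a full unscaled Newton step with fixed $\tau$ preserves strict feasibility if the proximity in the Frobenius norm is below $(\sqrt2-1)\tau$, and this constant is best possible. With short steps and a well-centred starting point, the corrector iteration of Kanzow and Nagel is thus an interior-point method.

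**Key Words.** Semidefinite programs, smoothing-type methods, interior-point methods, Nesterov-Todd scaling, unitarily invariant norms.

## 1 Introduction

We consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ i=1,\dots,m,\quad X\succeq0$$

and its dual

$$\max\ b^T\lambda\quad\text{s.t.}\quad \sum_{i=1}^m\lambda_iA_i+S=C,\quad S\succeq0,$$

where all matrices are real symmetric of order $n$ and the $A_i$ are linearly independent. A triple $(X,\lambda,S)$ is called *feasible* if it satisfies the linear equations of both programs, and *strictly feasible* if also $X,S\succ0$. The central path consists of the strictly feasible triples with $XS=\tau^2I$, $\tau>0$.

Kanzow and Nagel [11] showed that the conditions $X,S\succ0$, $XS=\tau^2I$ are equivalent to $\phi(X,S,\tau)=0$, where $\phi$ is either of the functions

$$\phi_{\min}(X,S,\tau):=X+S-\big((X-S)^2+4\tau^2I\big)^{1/2},\tag{1}$$

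$$\phi_{\rm FB}(X,S,\tau):=X+S-\big(X^2+S^2+2\tau^2I\big)^{1/2}.\tag{2}$$

Their method, like that of Chen and Tseng [6], takes Newton steps for this equation. The iterates satisfy $\|\phi\|_F\le\beta\tau$ and are allowed to be indefinite. Interior-point methods follow the same path, but they keep $X,S\succ0$ and monitor the matrix

$$V=V(X,S):=\operatorname{diag}(v_1,\dots,v_n),$$

where $v_1\ge\dots\ge v_n\ge0$ are the square roots of the eigenvalues of $XS$.

The two ways of measuring proximity react differently to a change of coordinates. Replacing $C,A_i$ by $G^TCG$, $G^TA_iG$ with $G$ nonsingular gives an equivalent problem in the variables

$$X_G:=G^{-1}XG^{-T},\qquad S_G:=G^TSG.$$

Such a *scaling* preserves $V$, but it changes $\phi$ and the Newton direction. This raises the question studied here: *which part of a smoothing neighbourhood is independent of the scaling, and what does the smoothing Newton step do there?*

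Our main result is the identity

$$\sup_G\|\phi_{\min}(X_G,S_G,\tau)\|=\begin{cases}2\,\|V-\tau I\|,&\text{if }X,S\succeq0,\\+\infty,&\text{otherwise,}\end{cases}\tag{3}$$

valid for all $\tau\ge0$ and every unitarily invariant norm. So the cone constraints and the interior-point proximity measure can both be recovered from the smoothing function. For $\phi_{\rm FB}$, the identity holds up to absolute constants. We then prove that the unscaled Newton steps of both functions preserve a narrow interior-point neighbourhood, with a sharp estimate that involves neither the data nor the scaling.

Several earlier results are related. For linear complementarity problems, Xu and Burke [16] obtained a polynomial interior-point method from the smoothed minimum function by rescaling its Newton direction. Our analysis needs no rescaling. The measure $\|V-\tau I\|_F/\tau$ is the one used by Darvay [8] and by Wang and Bai [15]. Dai, Diao, Liu and Zhang [7] recently proved an $O(\sqrt n\log(1/\varepsilon))$ bound for a method based on $\phi_{\min}$, with a neighbourhood defined by a self-concordant convex-concave function. For $\phi_{\min}$, the order of the bound in Corollary 5.5 is therefore known. Section 5 adds the definiteness of the iterates, the sharp one-step estimate, and the function $\phi_{\rm FB}$.

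For $\tau=0$ and $X,S\succeq0$, identity (3) gives

$$\big\|\,X+S-|X-S|\,\big\|\le2\,\|X^{1/2}S^{1/2}\|.\tag{4}$$

The matrix on the left is in general indefinite. The corresponding bound for its trace is an inequality of Fuchs and van de Graaf [9]. Aggarwal and Singh [1] treat its positive and negative parts separately, which yields (4) for the spectral norm. Bi, Pan and Chen [5] compare the Frobenius norms of (1) and (2) at $\tau=0$.

Section 2 collects some algebraic properties of $\phi$ and settles the Frobenius norm. General norms require an eigenvalue inequality, which is proved in Section 3. Section 4 deals with the neighbourhoods and Section 5 with the Newton step. Open points are listed in Section 6.

We write $A\bullet B:=\operatorname{tr}(AB^T)$ and $L_P[U]:=PU+UP$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, while $\|\cdot\|$ is an arbitrary unitarily invariant norm. The decreasingly ordered singular values of $A$ form the vector $s(A)$, and $s(A)\prec_w s(B)$ means that $\sum_{i\le k}s_i(A)\le\sum_{i\le k}s_i(B)$ for all $k$. By Ky Fan's dominance theorem, this holds if and only if $\|A\|\le\|B\|$ for all unitarily invariant norms. We also use that increasing convex functions preserve $\prec_w$ and that the square root is operator monotone, see [3].

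## 2 Algebraic Properties of $\phi$

In this section we attach to $(X,S)$ a pair $(P,\tau^2P^{-1})$ with $P\succ0$, and compare the two pairs. For scalars and the minimum function, the numbers $x-\phi/2$ and $s-\phi/2$ are positive with product $\tau^2$, see, e.g., [10]. The matrix versions are essentially known as well, cf. [6, 12].

**Lemma 2.1** *Let $X,S$ be symmetric and $\tau>0$. Put $Y:=\frac12\phi_{\min}(X,S,\tau)$ or $Y:=\phi_{\rm FB}(X,S,\tau)$, and let*

$$P:=X-Y,\qquad Q:=S-Y.$$

*Then $P\succ0$ and $Q=\tau^2P^{-1}+\Gamma$, where $\Gamma=0$ for $\phi_{\min}$, and $\Gamma=L_P^{-1}[Y^2]\succeq0$ for $\phi_{\rm FB}$.*

**Proof.** Let $E$ be the square root occurring in (1) or (2). For $\phi_{\min}$, we have $2P=E+(X-S)$ and $2Q=E-(X-S)$. These matrices are positive definite and commute, and their product is $4\tau^2I$.

For $\phi_{\rm FB}$, we have $P=E-S$ and $Q=E-X$. Here $E\succeq(S^2+2\tau^2I)^{1/2}\succ S$, so $P\succ0$. Moreover,

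$$L_P[Q]=2E^2-L_E[X+S]+XS+SX=Y^2+2\tau^2I.$$

It remains to apply $L_P^{-1}$ and to note that $L_P^{-1}[Y^2]=\int_0^\infty e^{-tP}Y^2e^{-tP}\,dt\succeq0$. $\square$

A matrix $G$ with $X_G=S_G=V$ is called a *Nesterov-Todd scaling*, cf. [14]. We also need a limiting version for singular matrices.

**Lemma 2.2** *If $X,S\succ0$, a Nesterov-Todd scaling exists. If $X,S\succeq0$, then $(V,V)$ is a limit of pairs $(X_G,S_G)$.*

**Proof.** In the definite case, write $X^{1/2}SX^{1/2}=OV^2O^T$ with $O$ orthogonal and take $G=X^{1/2}OV^{-1/2}$.

In general, apply to $(X,S)$ a Nesterov-Todd scaling of $(X+\varepsilon I,S+\varepsilon I)$. Both resulting matrices lie between $0$ and $V(X+\varepsilon I,S+\varepsilon I)$. Along some sequence $\varepsilon\to0$, they converge to matrices $0\preceq X',S'\preceq V$ with $X'\bullet S'=X\bullet S=V\bullet V$. Hence

$$\|V-X'\|_F^2\le(V-X')\bullet V\le V\bullet V-X'\bullet S'=0.$$

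The same argument gives $S'=V$. $\square$

The next identity is a form of the variational formula for $\operatorname{tr}V$, see [4].

**Lemma 2.3** *Let $X,S,P\succ0$ and $\tau>0$, and let $G$ be a Nesterov-Todd scaling of $(X,S)$. Define*

$$F_X:=\tau^{1/2}P^{-1/2}GV^{1/2},\qquad F_S:=\tau^{-1/2}P^{1/2}G^{-T}V^{1/2}.$$

*Then $F_X^TF_S=V$ and*

$$(X-P)\bullet(S-\tau^2P^{-1})=\|V-\tau I\|_F^2-\tau\|F_X-F_S\|_F^2.\tag{5}$$

**Proof.** The first claim is immediate. Since $X=GVG^T$ and $S=G^{-T}VG^{-1}$, we obtain

$$\tau\|F_X-F_S\|_F^2=\tau^2X\bullet P^{-1}+S\bullet P-2\tau\operatorname{tr}V.$$

Together with $X\bullet S=\operatorname{tr}V^2$, this gives (5). $\square$

**Proposition 2.4** *Let $X,S\succeq0$ and $\tau\ge0$. Then*

$$\|\phi_{\min}(X,S,\tau)\|_F\le2\|V-\tau I\|_F,\qquad\|\phi_{\rm FB}(X,S,\tau)\|_F\le\sqrt2\,\|V-\tau I\|_F.$$

**Proof.** By continuity, we may assume that $X,S\succ0$ and $\tau>0$. Take $P$ from Lemma 2.1. For $\phi_{\min}$, the left-hand side of (5) is $\|Y\|_F^2$. For $\phi_{\rm FB}$, we have $2P\bullet\Gamma=\operatorname{tr}L_P[\Gamma]=\|Y\|_F^2$, so this left-hand side equals

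$$\|Y\|_F^2+(X-P)\bullet\Gamma=P\bullet\Gamma+X\bullet\Gamma\ \ge\ \tfrac12\|Y\|_F^2.\tag{6}$$

Both estimates now follow from (5). $\square$

Both constants are attained at $X=S=0$, $\tau>0$.

## 3 Bounds in Unitarily Invariant Norms

We now extend Proposition 2.4 to other norms. For positive scalars, we have $(v-\tau t)(v-\tau/t)\le(v-\tau)^2$, and (5) is the trace version of this fact. We need a version for the whole spectrum. The difficulty is that the corresponding matrix product is not symmetric and may have complex or defective eigenvalues.

**Proposition 3.1** *Let $V=\operatorname{diag}(v_1,\dots,v_n)\succ0$ and $\tau>0$. For $T\succ0$, let $z_1(T),\dots,z_{2n}(T)$ be the eigenvalues of*

$$D(T):=\begin{pmatrix}0&V-\tau T\\V-\tau T^{-1}&0\end{pmatrix}.$$

*Then, for every even, convex and Lipschitz continuous function $h:\mathbb R\to\mathbb R$,*

$$\sum_{j=1}^{2n}h\big(\operatorname{Re}z_j(T)\big)\le2\sum_{i=1}^nh(v_i-\tau).$$

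**Proof.** Fix $\varepsilon>0$ and consider the continuous function

$$\Psi(T):=\sum_{j}h\big(\operatorname{Re}z_j(T)\big)+\varepsilon\operatorname{tr}D(T)^2.$$

We show that $\Psi$ is maximal at $T=I$. Since $D(I)$ has the eigenvalues $\pm(v_i-\tau)$, the assertion then follows for $\varepsilon\to0$.

*Step 1: A maximizer exists.* Let $\nu:=\|T+T^{-1}\|_2\ge2$. The matrix $D(T)^2$ is block diagonal, and its blocks are

$$V^2+\tau^2I-\tau(TV+VT^{-1})$$

and the transpose of this matrix. Thus $|z_j(T)|=O(\sqrt\nu)$, and the first term of $\Psi$ is $O(\sqrt\nu)$. On the other hand,

$$\operatorname{tr}D(T)^2\le2\operatorname{tr}(V^2+\tau^2I)-2\tau\nu\min_iv_i.$$

Hence $\Psi(T)\to-\infty$ as $\nu\to\infty$. The sets $\{T\succ0:\nu\le c\}$ are compact, so $\Psi$ has a maximizer $T_*$. Put $D_*:=D(T_*)$.

*Step 2: A smooth minorant.* Let $\rho_1<\dots<\rho_l$ be the distinct real parts of the eigenvalues of $D_*$. The matrix $D_*$ is real, and it is similar to $-D_*$ via $\operatorname{diag}(I,-I)$. Its spectrum, with multiplicities, is therefore invariant under $z\mapsto\bar z$ and $z\mapsto-z$.

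Since $h$ is even, we can choose subgradients $g_k\in\partial h(\rho_k)$ with $g_{l+1-k}=-g_k$. By convexity, $g_1\le\dots\le g_l$. On disjoint open strips of equal width centred at the lines $\operatorname{Re}z=\rho_k$, define a holomorphic function $f$ by

$$f(z):=h(\rho_k)+g_k(z-\rho_k)+\varepsilon z^2.$$

Then $\operatorname{Re}f(z)\le h(\operatorname{Re}z)+\varepsilon\operatorname{Re}(z^2)$, with equality on the spectrum of $D_*$. For $T$ near $T_*$, the spectrum of $D(T)$ lies in the strips, and

$$\operatorname{Re}\operatorname{tr}f(D(T))\le\Psi(T)\le\Psi(T_*)=\operatorname{Re}\operatorname{tr}f(D_*).$$

By Cauchy's integral formula, $D\mapsto\operatorname{tr}f(D)$ is differentiable at $D_*$ with derivative $H\mapsto\operatorname{tr}(f'(D_*)H)$. Consequently,

$$\operatorname{Re}\operatorname{tr}\left[f'(D_*)\begin{pmatrix}0&U\\-T_*^{-1}UT_*^{-1}&0\end{pmatrix}\right]=0\quad\text{for all symmetric }U.\tag{7}$$

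*Step 3: The maximizer is $I$.* We have $f'(D_*)=p(D_*)$, where $p$ is the Hermite interpolation polynomial of $f'$ at the $2n$ eigenvalues. By uniqueness of $p$ and the symmetries from Step 2, $p$ is real and odd. Odd powers of $D_*$ have zero diagonal blocks and symmetric off-diagonal blocks. Hence

$$f'(D_*)=\begin{pmatrix}0&Y_1\\Y_2&0\end{pmatrix}$$

with real symmetric $Y_1,Y_2$, and (7) says that $Y_2=T_*^{-1}Y_1T_*^{-1}$. This means that $f'(D_*)$ commutes with

$$J:=\begin{pmatrix}0&T_*\\T_*^{-1}&0\end{pmatrix}.$$

Let $\Pi_k$ be the spectral projector of $D_*$ for the eigenvalues with real part $\rho_k$. Then

$$f'(D_*)=\sum_kg_k\Pi_k+2\varepsilon D_*.$$

On the range of $\Pi_k$, all eigenvalues of $f'(D_*)$ have the real part $g_k+2\varepsilon\rho_k$, and these numbers increase strictly with $k$. So the $\Pi_k$ are also spectral projectors of $f'(D_*)$, and therefore polynomials in $f'(D_*)$. The same is then true of $D_*$.

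It follows that $J$ commutes with $D_*+\tau J=\left(\begin{smallmatrix}0&V\\V&0\end{smallmatrix}\right)$, that is, $T_*VT_*=V$. Thus $(V^{1/2}T_*V^{1/2})^2=V^2$, and taking positive square roots gives $T_*=I$. $\square$

We can now prove the central inequality of this paper.

**Theorem 3.2** *For all $X,S\succeq0$, all $\tau\ge0$, and every unitarily invariant norm,*

$$\|\phi_{\min}(X,S,\tau)\|\le2\,\|V-\tau I\|.$$

**Proof.** Again we may assume that $X,S\succ0$ and $\tau>0$. Take $Y=\frac12\phi_{\min}$ and $P$ from Lemma 2.1, let $G$ be a Nesterov-Todd scaling, and put $T:=\tau^{-1}G^{-1}PG^{-T}$. Since $X-P=S-\tau^2P^{-1}=Y$, we have

$$V-\tau T=G^{-1}YG^{-T},\qquad V-\tau T^{-1}=G^TYG.$$

Hence $D(T)$ is similar to $\left(\begin{smallmatrix}0&Y\\Y&0\end{smallmatrix}\right)$ via $\operatorname{diag}(G,G^{-T})$, and its eigenvalues are $\pm s_i(Y)$.

Apply Proposition 3.1 with $h(t):=\max\{|t|-c,0\}$ and $c:=s_k(V-\tau I)$. This yields

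$$\sum_{i\le k}s_i(Y)\le kc+\sum_{i=1}^nh(s_i(Y))\le kc+\sum_{i=1}^nh(v_i-\tau)=\sum_{i\le k}s_i(V-\tau I).$$

So $s(Y)\prec_ws(V-\tau I)$. $\square$

To pass to $\phi_{\rm FB}$, we use the following result of Ando [2].

**Lemma 3.3** *If $g$ is nonnegative and operator monotone on $[0,\infty)$, then $\|g(A)-g(B)\|\le\|g(|A-B|)\|$ for all $A,B\succeq0$ and every unitarily invariant norm.*

**Corollary 3.4** *Let $X,S\succeq0$, $\tau\ge0$, and $\psi(t):=t+\sqrt{\tau^2+t^2}-\tau$. Then, for every unitarily invariant norm,*

$$\|\phi_{\rm FB}(X,S,\tau)\|\le\big\|\psi(|V-\tau I|)\big\|\le2\|V-\tau I\|.$$

*If $V\preceq2\tau I$, the constant $2$ can be replaced by the optimal constant $\sqrt2$.*

**Proof.** Let $Y:=\frac12\phi_{\min}(X,S,\tau)$ and $M:=X+S-Y$. Then $M+Y=X+S\succeq0$, while $M-Y\succeq2\tau I$ is the square root in (1). Adding these matrices gives $M\succeq\tau I$. Adding their squares gives $M^2+Y^2=X^2+S^2+2\tau^2I$. Therefore

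$$\phi_{\rm FB}=Y-K,\qquad K:=(M^2+Y^2)^{1/2}-M.$$

Lemma 3.3 with $g(t)=\sqrt{\tau^2+t}-\tau$, $B=M^2-\tau^2I$ and $A=B+Y^2$ shows that $s(K)\prec_ws(g(Y^2))$. Since $\psi$ is increasing and convex on $[0,\infty)$, the triangle inequality and Theorem 3.2 give

$$\sum_{i\le k}s_i(\phi_{\rm FB})\le\sum_{i\le k}\psi(s_i(Y))\le\sum_{i\le k}\psi(s_i(V-\tau I)).$$

Finally, $\psi(t)\le2t$ for $t\ge0$, and $\psi(t)\le\sqrt2\,t$ on $[0,\tau]$ by convexity. The pair $X=S=0$ shows that $\sqrt2$ cannot be improved. $\square$

## 4 Neighbourhoods of the Central Path

The preceding bounds cannot be reversed in a fixed scaling. Already for positive scalars, $\phi(x/t,ts,\tau)\to0$ as $t\to\infty$, whatever the product $xs$ may be. This section shows that nothing is lost once all scalings are taken into account.

**Theorem 4.1** *Let $X,S$ be symmetric and $\tau\ge0$. The following statements hold for every unitarily invariant norm.*

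*(a) If $X$ or $S$ is not positive semidefinite, then $\sup_G\|\phi(X_G,S_G,\tau)\|=\infty$ for both functions.*

*(b) If $X,S\succeq0$, then*

$$\sup_G\|\phi_{\min}(X_G,S_G,\tau)\|=2\|V-\tau I\|,$$

$$(2-\sqrt2)\|V-\tau I\|\le\sup_G\|\phi_{\rm FB}(X_G,S_G,\tau)\|\le2\|V-\tau I\|.$$

*(c) If $X,S\succ0$, the supremum for $\phi_{\min}$ is attained at every Nesterov-Todd scaling. If, in addition, the norm is the Frobenius norm, $\tau>0$, and $v_i+v_j\ne2\tau$ for all $i,j$, then it is attained only if $X_G=S_G$.*

**Proof.** (a) Lemma 2.1 gives $Y\preceq X$ and $Y\preceq S$, and this extends to $\tau=0$ by continuity. Apply these inequalities to $(X_G,S_G)$ with $G=tI$, and let $t\to0$ or $t\to\infty$.

(b) The upper bounds follow from Theorem 3.2 and Corollary 3.4 because $V(X_G,S_G)=V$. By Lemma 2.2, each supremum is at least $\|\phi(V,V,\tau)\|$. Now $\phi_{\min}(V,V,\tau)=2(V-\tau I)$. The matrix $\phi_{\rm FB}(V,V,\tau)$ is obtained by applying $v\mapsto2v-\sqrt{2v^2+2\tau^2}$ to the diagonal of $V$. This function vanishes at $v=\tau$ and has slope at least $2-\sqrt2$.

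(c) The first statement follows from the proof of (b). For the second, rename the maximizing pair $(X,S)$ and let $G$ be a Nesterov-Todd scaling of it. Equality in Proposition 2.4 forces $F_X=F_S$ in (5), that is, $P=\tau GG^T$. With $\Lambda:=V-\tau I$, the equation $X-P=S-\tau^2P^{-1}$ becomes

$$G\Lambda G^T=G^{-T}\Lambda G^{-1}.$$

So $H:=G^TG$ satisfies $H\Lambda H=\Lambda$, and $H-H^{-1}$ anticommutes with $\Lambda$. Componentwise, $(v_i+v_j-2\tau)(H-H^{-1})_{ij}=0$. Hence $H=I$, the matrix $G$ is orthogonal, and $X=S$. $\square$

The extremal role of the Nesterov-Todd scaling does not carry over to $\phi_{\rm FB}$. Take $\tau=0$, $X=uu^T$ and $S=ww^T$ with unit vectors $u,w\in\mathbb R^2$ and small $u^Tw=\varepsilon>0$. Then $\phi_{\rm FB}(X,S,0)$ has the eigenvalues $1\pm\varepsilon-\sqrt{1\pm\varepsilon}$. Its Frobenius norm is $\varepsilon/\sqrt2+O(\varepsilon^2)$, which exceeds $\|\phi_{\rm FB}(V,V,0)\|_F=(2-\sqrt2)\varepsilon$. The strict inequality persists for nearby definite pairs and small $\tau>0$.

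Let $\mathcal F$ be the set of all $(X,\lambda,S,\tau)$ with $(X,\lambda,S)$ feasible and $\tau>0$. For a given unitarily invariant norm, define

$$\mathcal N_G(\beta):=\{(X,\lambda,S,\tau)\in\mathcal F:\ \|\phi(X_G,S_G,\tau)\|\le\beta\tau\},$$

$$\mathcal N_{\rm IP}(\theta):=\{(X,\lambda,S,\tau)\in\mathcal F:\ X,S\succeq0,\ \|V-\tau I\|\le\theta\tau\}.$$

For the Frobenius norm, $\mathcal N_G(\beta)$ is the neighbourhood of [11] for the scaled problem, written in the original variables. For $\theta<1$, the Frobenius norm makes $\mathcal N_{\rm IP}(\theta)$ a narrow interior-point neighbourhood, and the spectral norm makes it a wide one. Theorem 4.1 immediately yields the following characterization.

**Theorem 4.2** *Let $\beta>0$, and fix any unitarily invariant norm.*

*(a) For $\phi=\phi_{\min}$, we have $\ \bigcap_G\mathcal N_G(\beta)=\mathcal N_{\rm IP}(\beta/2)$.*

*(b) For $\phi=\phi_{\rm FB}$, we have $\ \mathcal N_{\rm IP}(\beta/2)\subseteq\bigcap_G\mathcal N_G(\beta)\subseteq\mathcal N_{\rm IP}\big(\beta/(2-\sqrt2)\big)$.*

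For the Frobenius norm, Proposition 2.4 improves $\beta/2$ to $\beta/\sqrt2$ in part (b).

## 5 Properties of the Newton Step

We next show that the smoothing Newton step preserves a narrow invariant neighbourhood, although the step itself depends on the scaling.

Let $(X,\lambda,S)$ be strictly feasible, $\tau>0$, and $\sigma\in[0,1)$. The corrector system of [11, Algorithm 4.1] is

$$\sum_i\Delta\lambda_iA_i+\Delta S=0,\qquad A_i\bullet\Delta X=0\ \ (i=1,\dots,m),$$

$$\nabla\phi(X,S,\tau)(\Delta X,\Delta S,-\sigma\tau)=-\phi(X,S,\tau).\tag{8}$$

It has a unique solution by [11, Proposition 4.4], with the correction [12]. We write

$$X^+:=X+\Delta X,\qquad S^+:=S+\Delta S,\qquad\tau^+:=(1-\sigma)\tau,\qquad\delta:=\|V-\tau I\|_F/\tau.$$

The quantities $V^+$ and $\delta^+$ refer to $(X^+,S^+,\tau^+)$. The matrices $Y,P,Q,\Gamma$ are those of Lemma 2.1 for the chosen function $\phi$.

**Lemma 5.1** *For both functions, $\ L_Q[X^+]+L_P[S^+]=4\tau\tau^+I$.*

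**Proof.** The function $\phi$ is positively homogeneous in $(X,S,\tau)$. By Euler's identity, (8) is equivalent to $\nabla\phi(X,S,\tau)(X^+,S^+,\tau^+)=0$. Let $E$ be the square root in (1) or (2). Differentiating $E^2$, cf. [11, Theorem 3.4], turns this equation into

$$L_E[X^++S^+]=L_{X-S}[X^+-S^+]+8\tau\tau^+I$$

for $\phi_{\min}$, and into

$$L_E[X^++S^+]=L_X[X^+]+L_S[S^+]+4\tau\tau^+I$$

for $\phi_{\rm FB}$. Now insert the expressions for $P$ and $Q$ from the proof of Lemma 2.1. $\square$

Dividing $b$, $C$ and all variables by $\tau$, we may assume that $\tau=1$. For the analysis only, we introduce

$$\tilde X:=P^{-1/2}XP^{-1/2},\qquad\tilde S:=P^{1/2}SP^{1/2},\qquad\tilde\Gamma:=P^{1/2}\Gamma P^{1/2},$$

and define $\tilde X^+,\tilde S^+$ by the same transformations. Furthermore, let

$$R:=\tfrac12(\tilde X+\tilde S)-I,\qquad Z:=\tfrac12(\tilde X-\tilde S),$$

$$\alpha:=\|R\|_F^2-\|Z\|_F^2,\qquad\gamma:=\operatorname{tr}\tilde\Gamma,\qquad\rho:=\delta+\tfrac12\delta^2.$$

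**Lemma 5.2** *Let $\tau=1$ and $\delta<\sqrt2-1$. Then*

*(a) $0\le\frac54\gamma\le\alpha\le\delta^2$;*

*(b) $\|R\|_F+\|Z\|_F\le\rho+\sqrt{\rho^2-\alpha}-\alpha$.*

**Proof.** The number $\alpha=(\tilde X-I)\bullet(\tilde S-I)$ is the left-hand side of (5). For $\phi_{\min}$, we therefore have $\alpha=\|Y\|_F^2$ and $\gamma=0$. For $\phi_{\rm FB}$, (6) gives $\alpha=\gamma+\tilde X\bullet\tilde\Gamma$. In both cases $\alpha\ge0$.

Put $F_\pm:=\frac12(F_X\pm F_S)$. Since $\tilde X=F_XF_X^T$ and $\tilde S=F_SF_S^T$, Lemma 2.3 yields

$$4\|F_-\|_F^2=\delta^2-\alpha,\qquad F_+^TF_+=V+F_-^TF_-,\qquad R=F_+F_+^T-I+F_-F_-^T.\tag{9}$$

(a) The first equation shows that $\alpha\le\delta^2$ and $\|F_-\|_2\le\delta/2$. By the second, the smallest singular value of $F_X=F_++F_-$ is at least $\sqrt{1-\delta}-\delta/2>\frac12$. Hence $\tilde X\succeq\frac14I$, which gives $\alpha\ge\frac54\gamma$.

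(b) Write $r:=\|R\|_F$ and $q:=\|Z\|_F\le r$. The matrices $F_+F_+^T$ and $F_+^TF_+$ have the same eigenvalues, so (9) implies

$$r\le\delta+2\|F_-\|_F^2=\rho-\alpha/2.$$

Moreover,

$$(q+\alpha/2)^2=r^2-\alpha+\alpha q+\alpha^2/4\le(r+\alpha/2)^2-\alpha\le\rho^2-\alpha.$$

Adding the resulting bounds for $r$ and $q$ proves the claim. $\square$

The two functions lead to different directions, but they satisfy the same estimate.

**Theorem 5.3** *Let $\phi$ be given by (1) or (2), let $(X,\lambda,S)$ be strictly feasible, and let $\tau>0$ and $\sigma\in[0,1)$ satisfy*

$$\omega:=2\delta+\delta^2+\sigma\sqrt n<1-\sigma.$$

*Then $X^+\succ0$, $S^+\succ0$, and*

$$\delta^+\le1-\sqrt{1-\frac{\omega^2}{(1-\sigma)^2}}.\tag{10}$$

*For $\sigma=0$, the hypothesis reads $\delta<\sqrt2-1$.*

**Proof.** Let $\tau=1$ and $t:=1-\sigma$. We have $2\rho\le\omega<1$, so Lemma 5.2 applies. Define symmetric matrices $B$ and $U$ by

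$$\tilde X^+=tI+B+U,\qquad\tilde S^+=tI+B-U,$$

and put $e:=\|B\|_F$, $u:=\|U\|_F$.

We first estimate $e$. Insert $Q=P^{-1}+\Gamma$ into Lemma 5.1 and apply $L_P^{-1}$. This gives

$$P^{-1}X^+P^{-1}+S^+=2tP^{-1}-L_P^{-1}[\Gamma X^++X^+\Gamma].$$

Multiplication by $P^{1/2}$ from both sides yields

$$2B=-\mathcal T[\tilde\Gamma\tilde X^+],\qquad\text{where }\ \mathcal T[N]:=L_P^{-1}[NP+PN^T].$$

In an orthonormal eigenbasis of $P$, the entry $\mathcal T[N]_{ij}$ is a convex combination of $N_{ij}$ and $N_{ji}$. Hence $\mathcal T$ fixes symmetric matrices, and $\|\mathcal T[N]\|_F\le\sqrt2\|N\|_F$ for all $N$. Since $\tilde\Gamma\tilde X^+=t\tilde\Gamma+\tilde\Gamma(B+U)$ and $\|\tilde\Gamma\|_F\le\gamma$, we obtain

$$2e\le\gamma\big(1+\sqrt2\,(u+e)\big).\tag{11}$$

We next estimate $u$. The linear constraints imply $\Delta X\bullet\Delta S=0$, and hence $(\tilde X^+-\tilde X)\bullet(\tilde S^+-\tilde S)=0$. This is the same as

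$$\|U-Z\|_F=\|B-\sigma I-R\|_F.$$

Let $\eta:=\rho-\sqrt{\rho^2-\alpha}$. Then $\alpha=\eta(2\rho-\eta)\le\eta$, and Lemma 5.2 (b) gives

$$u\le\|Z\|_F+\|R\|_F+\sigma\sqrt n+e\le\omega-\eta+(e-\alpha).\tag{12}$$

In particular, $u+e\le\omega+2(e-\alpha)$. Insert this into (11) and use $\omega<1$ and $(1+\sqrt2)\gamma\le2\alpha$. We find

$$2(e-\alpha)\le2\sqrt2\,\gamma\,(e-\alpha).$$

Since $\sqrt2\,\gamma\le\sqrt2\,\delta^2<1$, it follows that $e\le\alpha$. Together with (12), this shows

$$e\le\alpha\le\eta,\qquad u\le\omega-\eta.$$

Thus $u+e\le\omega<t$, so $X^+$ and $S^+$ are positive definite.

The symmetric part of $N:=\tilde X^+\tilde S^+-t^2I$ is $2tB+B^2-U^2$. Its Frobenius norm is at most

$$2e+e^2+u^2\le2\eta(\omega-\eta)+\eta^2+(\omega-\eta)^2=\omega^2,$$

where we used $\alpha=\eta(2\rho-\eta)\le\eta(\omega-\eta)$. For any real matrix $N$, the number $\operatorname{tr}N^2$ is at most the squared Frobenius norm of the symmetric part. Hence the numbers $w_i:=(v_i^+/t)^2-1$ satisfy $\|w\|_2\le\bar w:=\omega^2/t^2<1$. Finally,

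$$\left|\frac{v_i^+}{t}-1\right|=\frac{|w_i|}{1+\sqrt{1+w_i}}\le\frac{|w_i|}{1+\sqrt{1-\bar w}},$$

and therefore $\delta^+\le\bar w/(1+\sqrt{1-\bar w})=1-\sqrt{1-\bar w}$. $\square$

The following example shows that the theorem is sharp for both functions, already for $n=1$.

**Example 5.4** Let $n=m=1$, $A_1=1$, $\tau=1$, $t=1-\sigma$, and $v=1+\delta$. For $\xi>0$, take

$$X=b_1=v/\xi,\qquad S=C=v\xi,\qquad\lambda=0.$$

Then $X^+=X$, and Lemma 5.1 reads $QX+PS^+=2t$.

Let $\xi\to\infty$. By Proposition 2.4, $Y$ stays bounded, so $Q\to\infty$ and $QX\to v^2$. The product $PQ$ equals $1$ or $1+Y^2/2$. Hence $P\to0$, then $Y=X-P\to0$, and so $PQ\to1$. Consequently,

$$X^+S^+=\frac{QX\,(2t-QX)}{PQ}\ \longrightarrow\ v^2(2t-v^2)=t^2-\omega^2.$$

If $\omega<t$, then (10) becomes an equality in the limit. If $\omega>t$, then $S^+<0$ for large $\xi$.

It is instructive to compare this with the Nesterov-Todd scaling. At $X=S=V$, equation (8) for $\phi_{\min}$ reduces to $\Delta X+\Delta S=2(\tau^+I-V)$, which is the direction of [8, 15]. For $\sigma=0$ and $\delta<1$, that direction satisfies $\delta^+\le1-\sqrt{1-\delta^2}$, see [15]. Omitting the rescaling thus costs the replacement of $\delta$ by $2\delta+\delta^2$.

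The line search of [11] accepts the full corrector step if $\|\phi(X^+,S^+,\tau^+)\|_F\le\beta\tau^+$. We therefore obtain the following consequence.

**Corollary 5.5** *Run Algorithm 4.1 of [11] without its predictor step, with either function $\phi$, with $\beta\ge1/5$, and with centering parameter $\sigma=1/(7\sqrt n)$. Suppose that the starting point is strictly feasible with $\delta\le1/10$. Then all steps are full steps, and all iterates are strictly feasible with $\delta\le1/10$. Moreover, for $\varepsilon>0$,*

$$X^k\bullet S^k\le\varepsilon\qquad\text{whenever}\qquad k\ge\tfrac72\sqrt n\,\ln\frac{2n\tau_0^2}{\varepsilon}.$$

**Proof.** If $\delta\le1/10$, then $\omega/(1-\sigma)\le\frac76\left(0.21+\frac17\right)<0.42$. Theorem 5.3 gives strict feasibility of the new point and $\delta^+\le1/10$. By Proposition 2.4, $\|\phi(X^+,S^+,\tau^+)\|_F\le\tau^+/5$, so the full step is accepted. By induction, $\tau_k=(1-\sigma)^k\tau_0$ and

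$$X^k\bullet S^k=\|V(X^k,S^k)\|_F^2\le(\sqrt n+0.1)^2\tau_k^2\le2n\tau_0^2e^{-2\sigma k}.\qquad\square$$

## 6 Final Remarks

The characterization of the central path in [11] extends from the path to its neighbourhoods. For the smoothed minimum function, the points that stay in the smoothing neighbourhood under every scaling form precisely an interior-point neighbourhood. If this neighbourhood is narrow, short corrector steps of either smoothing function remain in it without any rescaling.

Two questions are left open. First, the optimal constant $\sqrt2$ for $\phi_{\rm FB}$ was proved for the Frobenius norm, and for all unitarily invariant norms when $V\preceq2\tau I$. We do not know whether the latter restriction is needed. Second, Section 5 covers neither wide neighbourhoods nor the predictor step. Theorem 3.2 controls the residual in wide neighbourhoods, but a long-step analysis would also require a corresponding bound for the search direction.

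## References

[1] A. Aggarwal and M. Singh: *A generalization of Powers-Størmer inequality.* arXiv:1606.03913, 2016.

[2] T. Ando: *Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$.* Mathematische Zeitschrift 197, 1988, pp. 403–409.

[3] R. Bhatia: *Matrix Analysis.* Springer, New York, 1997.

[4] R. Bhatia, T. Jain and Y. Lim: *On the Bures-Wasserstein distance between positive definite matrices.* Expositiones Mathematicae 37, 2019, pp. 165–191.

[5] S. Bi, S. Pan and J.-S. Chen: *The same growth of FB and NR symmetric cone complementarity functions.* Optimization Letters 6, 2012, pp. 153–162.

[6] X. Chen and P. Tseng: *Non-interior continuation methods for solving semidefinite complementarity problems.* Mathematical Programming 95, 2003, pp. 431–474.

[7] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang: *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming.* arXiv:2604.04376, 2026.

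[8] Zs. Darvay: *New interior point algorithms in linear programming.* Advanced Modeling and Optimization 5, 2003, pp. 51–92.

[9] C.A. Fuchs and J. van de Graaf: *Cryptographic distinguishability measures for quantum-mechanical states.* IEEE Transactions on Information Theory 45, 1999, pp. 1216–1227.

[10] K. Hotta and A. Yoshise: *Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems.* Mathematical Programming 86, 1999, pp. 105–133.

[11] C. Kanzow and C. Nagel: *Semidefinite programs: New search directions, smoothing-type methods, and numerical results.* Preprint 163, University of Hamburg, 2001; SIAM Journal on Optimization 13, 2002, pp. 1–23. Statement numbers refer to the preprint.

[12] C. Kanzow and C. Nagel: *Corrigendum: Semidefinite programs: New search directions, smoothing-type methods, and numerical results.* SIAM Journal on Optimization 14, 2004, pp. 936–937.

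[13] Y.E. Nesterov and M.J. Todd: *Self-scaled barriers and interior-point methods for convex programming.* Mathematics of Operations Research 22, 1997, pp. 1–42.

[14] M.J. Todd, K.C. Toh and R.H. Tütüncü: *On the Nesterov-Todd direction in semidefinite programming.* SIAM Journal on Optimization 8, 1998, pp. 769–796. The scaling originates in [13].

[15] G.Q. Wang and Y.Q. Bai: *A new primal-dual path-following interior-point algorithm for semidefinite optimization.* Journal of Mathematical Analysis and Applications 353, 2009, pp. 339–349.

[16] S. Xu and J.V. Burke: *A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques.* Mathematical Programming 86, 1999, pp. 91–103.
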